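# On the Capacity Region of Non-Degraded Optical Intensity Broadcast Channels with Widely Spread Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $K$-user optical intensity broadcast channel (OI-BC) with ergodic fading known only at the receivers. The input obeys a peak constraint, an average constraint, or both, and the results also cover the usual power constraint. No ordering of the users is assumed. Let $\theta$ be the largest total variation distance between a user's gain and the same gain multiplied by a factor in $[1,e]$. We prove that the capacity region lies within $c\,\theta\log^2(e/\theta)$ nats per user of an explicit region, where $c$ is an absolute constant. The gap therefore vanishes as the fading spreads out on the decibel scale, uniformly in $K$ and in the signal-to-noise ratio (SNR). Its order in $\theta$ is optimal up to the logarithmic factor. When the log-gains are $L$ times fixed variables with bounded continuous densities, we also determine the weighted sum capacity up to $o(1/L)$, for distinct weights that satisfy a regularity condition.

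## I. Introduction

Optical wireless links usually modulate the intensity of a light source and detect it directly. Their input is nonnegative, and its peak and average are limited by the device and by safety rules. Their gain can also vary greatly. Obstacles block the beam, and in fog the loss in decibels is the path length times a random attenuation coefficient [4]. A transmitter that serves many users may know only the statistics of these gains.

Without fading, the high-SNR limits are well understood. Lapidoth, Moser and Wigger [2] found the asymptotic single-user capacity. Chaaban, Rezki and Alouini [3] bounded the OI-BC capacity region to within a constant gap at high SNR. Yang, Li and Wang [1] characterized the asymptotic region by splitting the maximum-entropy input into independent summands and applying the entropy power inequality (EPI). They proposed fading as the next problem.

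Fading removes the order among the users on which these results rest, and the capacity region is open even under a power constraint. Tuninetti and Shamai [5] gave achievable regions. Abbe and Zheng [6] showed that Gaussian inputs can be suboptimal even in degraded cases. Lattice precoding was studied in [10]. The closest work is by Tse and Yates [7]. They solved a layered erasure model, and used binary expansions and channel enhancement to approximate the two-user Gaussian region within 6.386 bits/s/Hz. The constant was reduced in [8], and $K$ users were considered in [9].

In this paper, we show that the layered erasure formula becomes exact for widely spread fading. There are two results.

1. For arbitrary fading laws, the capacity region is within $c\,\theta\log^2(e/\theta)$ per user of that formula (Theorem 3). The scheme iterates the decomposition used in [1] and lets every second digit be decoded by the owners of both neighbouring digits.
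2. For log-gains of a fixed smooth shape and scale $L$, and for regular weights, we find the exact $1/L$ term of the weighted sum capacity (Theorem 6). Each change of owner along the signal levels costs a multiple of one of two universal constants. One is $\pi^2/24$, and the other is given by a scalar variational problem.

The layered formula, the use of digits, and the combination of enhancement with the I-MMSE relation come from [7]. A layer decoded by two users is a common layer in the sense of Cover [11]. What is new is an arrangement of such layers that makes the loss between users vanish, together with the matching second-order bounds. For a fixed law, such as Rayleigh fading, Theorem 3 gives only a constant gap, and we have not optimized the constant.

Sec. II describes the model. Secs. III and IV prove the two results, and Sec. V concludes. Two proofs are deferred to the Appendices.

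**Notation:** Logarithms are natural, $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$, and $x \bmod \Delta\in[0,\Delta)$. Entropy, differential entropy and mutual information are written $\mathsf H$, $\mathsf h$ and $\mathsf I$, and $h_0=\frac12\log(2\pi e)$. The variables $Z$ and $Z'$ are standard Gaussian and independent of everything else. The letter $c$ denotes an absolute constant that may change from line to line.

## II. Channel Model

User $k\in[K]$ receives
$$Y_k=H_kX+Z_k,\qquad Z_k\sim\mathcal N(0,1).$$
The gains $H_k\ge0$ are i.i.d. over time and independent of the noise and the messages. User $k$ knows $H_k$, while the transmitter knows only its law. An atom at $H_k=0$ models blockage.

We fix one of the following constraints and call an input *admissible* if it satisfies it:

- peak intensity: $0\le X\le\mathsf A$;
- average intensity: $X\ge0$ and $\mathbb E[X]\le\mathsf E$;
- both of these;
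- power: $\mathbb E[X^2]\le\mathsf P$.

For a code, expectations are taken over time and messages. Each user has an independent private message. Let $\mathcal C$ be the capacity region under average error probability, and let $C(\boldsymbol\mu)=\max_{\mathcal C}\sum_k\mu_kR_k$ for $\boldsymbol\mu\ge0$.

Let $X^\star$ be the admissible input of largest differential entropy. It is uniform, exponential, truncated exponential or Gaussian. Define the *level* of user $k$ and its survival function by
$$G_k=\log H_k+\mathsf h(X^\star)-h_0,\qquad F_k(t)=\Pr(G_k>t).$$
We assume that $\mathbb E[G_k^+]<\infty$ and that not all gains are identically zero. Rescaling the input and the gains leaves $G_k$ unchanged, so we take $\mathsf h(X^\star)=h_0$. At level $t$, a user then observes
$$Y(t)=X+\sigma Z,\qquad\sigma=e^{-t}.$$
The symbols $\sigma$ and $t$ are always related in this way. We write $I_X(t)=\mathsf I(X;Y(t))$.

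The spread of the fading is measured by
$$\theta=\max_k\sup_{0\le u\le1}d_{\rm TV}(e^uH_k,H_k)\in(0,1].\tag{1}$$
This number does not depend on the SNR. If each $\log H_k$ is Gaussian with standard deviation at least $s$, then $\theta\le1/(s\sqrt{2\pi})$. Multiplying the gains by further independent factors, such as pointing errors or blockage, cannot increase $\theta$.

We use two standard results.

**Lemma 1** (Successive decoding [11], [12]). *Let an admissible $X$ be a function of independent variables, finitely many of which carry messages. Let each user decode a list of these variables in a fixed order. Suppose that the rate of each variable $T$ is at most $\mathsf I(T;Y_k|H_k,\mathcal S)$ for every user $k$ that decodes it, where $\mathcal S$ is what that user decoded earlier. Then the rates are achievable, and each message may be allotted to any user that decodes it.*

**Lemma 2** (Degraded converse [12, Sec. 5.7]). *Suppose $F_1\le\dots\le F_K$. For every achievable tuple and every $\eta>0$, there is a Markov chain $U_1\to\dots\to U_K=X$, with $X$ admissible and finitely valued, such that*
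$$R_k\le\mathsf I(U_k;Y_k|H_k,U_{k-1})+\eta,\qquad k\in[K],$$
*where $U_0$ is constant.*

In Lemma 2, $X$ is a randomly chosen symbol of a finite codebook, which is why it is finitely valued.

## III. Capacity Region Characterization of $K$-User Fading OI-BCs

In this section, we compare $\mathcal C$ with the region $\mathcal R$ of nonnegative tuples satisfying
$$R_k\le\int_0^\infty\alpha_k(t)F_k(t)\,dt,\qquad k\in[K],\tag{2}$$
for some measurable $\alpha_k\ge0$ with $\sum_k\alpha_k\le1$. Put
$$w_k=\mu_kF_k,\qquad w=\max_kw_k.$$
The largest weighted sum in $\mathcal R$ is $\int_0^\infty w\,dt$. We first give some preliminaries and then derive the inner and outer bounds.

### A. Preliminary

The first lemma is the uniform decomposition of [1, Lemma 3], applied repeatedly.

**Lemma 3.** *If $\Delta/\delta$ is an integer, a uniform variable on $[0,\Delta)$ is the sum of independent uniform variables on $\delta\mathbb Z\cap[0,\Delta)$ and on $[0,\delta)$. In particular, for an integer $N\ge2$, its base-$N$ digits are independent and uniform.*

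The next lemma collects the estimates used to separate digits.

**Lemma 4.** *The following hold whenever the entropies are finite.*

*(a) $\mathsf I(Q;Q+\sigma Z)\le\operatorname{Var}(Q)/(2\sigma^2)$.*

*(b) An integer variable $T$ has $\mathsf H(T)\le3\sqrt{\mathbb E|T|}$. Consequently, if $R$ is uniform on $[0,\delta)$ and independent of $Q$,*
$$\mathsf H\big(\lfloor(R+Q)/\delta\rfloor\big)\le3\sqrt{\mathbb E|Q|/\delta},\qquad 0\le\mathsf h(Q)-\mathsf h(Q\bmod\delta)\le3\sqrt{2\mathbb E|Q|/\delta}.$$

*(c) If $T\in\delta\mathbb Z$ is independent of $Q$, then*
$$\mathsf H(T)+\mathsf h(Q\bmod\delta)\le\mathsf h(T+Q)\le\mathsf H(T)+\mathsf h(Q).$$
*The same bounds hold for $(T+Q)\bmod\Delta$ if $\Delta/\delta$ is an integer and $T\in[0,\Delta)$.*

*Proof.* Part (a) follows from the Gaussian capacity formula.

For (b), put $x=\mathbb E|T|$ and compare with the law proportional to $(x/(1+x))^{|n|}$ on $\mathbb Z$. This gives $\mathsf H(T)\le\log(1+2x)+x\log(1+1/x)\le3\sqrt x$. Next, $\mathbb E|\lfloor(R+q)/\delta\rfloor|=|q|/\delta$ for every $q$. Finally, $\mathsf h(Q)-\mathsf h(Q\bmod\delta)=\mathsf H(T|Q\bmod\delta)$, where $T$ is the integer nearest to $Q/\delta$, and $|T|\le2|Q|/\delta$.

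For (c), we have $\mathsf h(T+Q)=\mathsf h(Q\bmod\delta)+\mathsf H(T+\delta\lfloor Q/\delta\rfloor\,|\,Q\bmod\delta)$. Conditioning the last term on $Q$ gives the lower bound, and subadditivity gives the upper bound. The cyclic case is identical. ∎

**Lemma 5** ([13], [14]). *Let $X$ have finite variance, and let $m(t|U)=\sigma^{-2}\mathbb E[\operatorname{Var}(X|Y(t),U)]$. Then $0\le m(t|U)\le1$ and*
$$\mathsf I(X;Y(t)|U)=\int_{-\infty}^tm(s|U)\,ds.$$
*Without conditioning, $m'(t)=2m(t)-2\sigma^{-4}\mathbb E[\operatorname{Var}(X|Y(t))^2]$.*

We call $m$ the *profile* of $X$. Jensen's inequality and the bound $\operatorname{Var}(X|Y(t))\le\mathbb E[\sigma^2Z^2|Y(t)]$ give
$$-6\le m'\le2m(1-m).\tag{3}$$

The following single-user facts are proved in Appendix A.

**Lemma 6.**

*(a) Every admissible $X$ has $I_X(t)\le t^++ce^{-|t|/4}$.*

*(b) For $0<\Delta\le\frac12$, there is an admissible $X=X_0+R$ of finite variance, with $X_0\in\Delta\mathbb Z$ and $R$ independent and uniform on $[0,\Delta)$, such that $\mathsf h(X)\ge h_0+\log(1-\Delta)$. It converges in law to $X^\star$ as $\Delta\to0$.*

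*(c) If admissible inputs converge in law to $X^\star$, then $I_X(t)\to I_{X^\star}(t)$ for each $t$. They do converge in law to $X^\star$ if $I_X(s)-s\to0$ along levels $s\to\infty$.*

### B. Bounds on Capacity Region

In this subsection $\sum_k\mu_k=1$. Let $\nu$ be the measure on $\mathbb R$ given by $\nu(\cdot)=\sum_k\mu_k\Pr(G_k\in\cdot)$. For $s<t$, the definitions give
$$0\le w(s)-w(t)\le\nu((s,t]),\qquad\nu((t,t+1])\le\theta,\qquad\nu(\mathbb R)\le1.\tag{4}$$

The inner bound alternates private and shared digits.

**Theorem 1 (Inner Bound).** *For every integer $N\ge2$,*
$$C(\boldsymbol\mu)\ge\int_0^\infty w\,dt-c\big(\theta\log^2N+N^{-1/4}\big).$$

*Proof.* **The code.** Put $g=\log N$ and take $X$ from Lemma 6(b) with $\Delta=1/N$. By Lemma 3, $X=\sum_{n\ge0}X_n$ with independent digits, where $X_n$ is uniform on $N^{-n-1}\{0,\dots,N-1\}$ for $n\ge1$. Define
$$I_n(t)=\begin{cases}\mathsf I(X_n;Y(t)),&n\text{ odd},\\ \mathsf I(X_n;Y(t)|X_{n-1},X_{n+1}),&n\text{ even}.\end{cases}$$
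Terms with negative indices are omitted throughout. Each $I_n$ is nondecreasing. By Lemma 5 its derivative is a difference of two profiles, so it is at most one.

Let $k(z)$ be the smallest index with $w_{k(z)}(z)=w(z)$. For each even $i$, pick $z_i$ uniformly at random in $[ig,(i+1)g]$ and give the digit $X_i$ to user $k(z_i)$. That user decodes $X_{i-1}$ and $X_{i+1}$ first, and then $X_i$.

An odd digit $X_n$ is thus decoded by at most two users. Give it the smaller of their two values of $\mathbb E[I_n(G_k)]$, and allot it to the user attaining this value. Note that $\mu_k\mathbb E[I_n(G_k)]=\int w_k\,dI_n$. Applying Lemma 1 to more and more digits, we obtain
$$C(\boldsymbol\mu)\ge\sum_n\int w\,dI_n-\sum_{i\text{ even}}\int(w-w_{k(z_i)})\,d\pi_i,\tag{5}$$
where $d\pi_i=dI_{i-1}+dI_i+dI_{i+1}$.

**The first sum.** The digits $X_0,\dots,X_j$ are determined by $\lfloor N^{j+1}X\rfloor$. Hence Lemma 4(b) gives
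$$\mathsf H(X_j|Y(t))\le3e^{((j+1)g-t)/2}.\tag{6}$$
Fix $t>0$ and choose $n\ge0$ with $|t-ng|\le g/2$. By (6),
$$\eta:=\sum_{j\le n-2}\mathsf H(X_j|Y(t))\le cN^{-1/4}.$$
Conditioning on independent variables cannot reduce mutual information. Therefore
$$\sum_{j\le n-2}I_j(t)\ge\mathsf H(X_0,\dots,X_{n-2})-\eta.$$
One of the indices $n-1$ and $n$ is odd, and the term of the other is conditioned on that digit. The chain rule then gives
$$I_{n-1}(t)+I_n(t)\ge\mathsf I(X_{n-1},X_n;Y(t))\ge\mathsf I(X_{n-1},X_n;Y(t)|X_0,\dots,X_{n-2})-\eta.$$
By Lemma 4(a), $\mathsf I(X_0,\dots,X_n;Y(t))\ge I_X(t)-1/N$. Also $I_X(t)\ge\mathsf h(X)-\mathsf h(\sigma Z)\ge t+\log(1-1/N)$. Thus $\sum_nI_n(t)\ge t^+-cN^{-1/4}$, which is trivially true for $t\le0$ as well. Integrating against $-dw$ yields
$$\sum_n\int w\,dI_n\ge\int_0^\infty w\,dt-cN^{-1/4}.\tag{7}$$

**The second sum, near $z_i$.** Let $d(z,u)=(w-w_{k(z)})(z+u)\ge0$. For $u>0$, write $\nabla_uf(z)=f(z+u)+f(z-u)-2f(z)$. Since $d(z,0)=0$,
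$$d(z,u)+d(z,-u)\le\nabla_uw(z)+\sum_k\mu_k|\nabla_uF_k(z)|.$$
The function $w$ is bounded and monotone, so $\int\nabla_uw\,dz=0$. Further, $\nabla_uF_k(z)$ is the difference between the masses that $G_k$ and $G_k-u$ put on $(z-u,z]$. Hence
$$\int|\nabla_uF_k|\,dz\le2u\,d_{\rm TV}(G_k,G_k-u)\le2u(u+1)\theta.$$
The measure $\pi_i$ has density at most 3. Averaged over the points $z_i$, the ranges $|t-z_i|\le3g$ therefore contribute at most
$$\frac3g\int_0^{3g}\!\!\int_{\mathbb R}\big(d(z,u)+d(z,-u)\big)\,dz\,du\le c\,\theta g^2\tag{8}$$
to the second sum in (5).

**The second sum, far from $z_i$.** For $t\le ng$ we have $I_n(t)\le ce^{(t-ng)/4}$. This follows from Lemma 4(a) if $n\ge1$ and from Lemma 6(a) if $n=0$. Together with (6), it gives
$$\pi_i\{t:|t-z_i|\ge u\}\le ce^{-(u-2g)/4},\qquad u\ge2g.$$
By (4) and monotonicity, $(w-w_{k(z_i)})(t)$ is at most the $\nu$-measure of the interval between $z_i$ and $t$. By Fubini's theorem, the ranges $|t-z_i|>3g$ contribute at most
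$$c\int\sum_{i\text{ even}}\exp\Big(-\frac{\max\{|s-z_i|,3g\}-2g}{4}\Big)\nu(ds)\le cN^{-1/4}.\tag{9}$$
Here we used that the points $z_i$ are at least $g\ge\log2$ apart. Substituting (7)–(9) into the average of (5) completes the proof. ∎

The outer bound is obtained by enhancing the channel to a degraded one, as in [7].

**Theorem 2 (Outer Bound).** *Order the users so that $\mu_1\ge\dots\ge\mu_K$, and let $\tilde w_k=\mu_k\max_{i\le k}F_i$. Then*
$$C(\boldsymbol\mu)\le\sup\int_{\mathbb R}\sum_k\tilde w_k\,(m_{k-1}-m_k)\,dt\le\int_0^\infty w\,dt+c\,\theta.\tag{10}$$
*Here $m_k(t)=m(t|U_k)$, and the supremum is over Markov chains $U_1\to\dots\to U_K=X$ with $X$ admissible and finitely valued.*

*Proof.* Replace $F_k$ by $\max_{i\le k}F_i$. A user with a stochastically larger level can simulate a smaller one by adding noise, so the capacity region can only grow. Lemmas 2 and 5 now give the first inequality.

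We have $1\ge m_0\ge\dots\ge m_K=0$. We also have $\tilde w_k\le w$, because $\mu_k\le\mu_i$ for $i\le k$. The integral in (10) is therefore at most
$$\int w\,m_0\,dt=\int I_X(t)\,(-dw(t))\le\int_0^\infty w\,dt+c\int e^{-|t|/4}\nu(dt),$$
by Lemma 6(a) and (4). The last integral is at most $c\,\theta$, again by (4). ∎

The two bounds combine as follows.

**Theorem 3 (Asymptotic Capacity Region).** *For each of the four constraints, every $K$, every SNR, and all fading laws with $\mathbb E[G_k^+]<\infty$, the Hausdorff distance between $\mathcal C$ and $\mathcal R$ in the maximum norm is at most*
$$c\,\theta\log^2(e/\theta).$$
*In particular, it tends to zero if $G_k=L\xi_k$ and $L\to\infty$, where each $\xi_k$ has a density apart from a possible atom at $-\infty$.*

*Proof.* Take $N=\lceil(e/\theta)^4\rceil$ in Theorem 1. Both regions are convex and closed under lowering rates. Their Hausdorff distance in the maximum norm is thus the largest difference of their support functions over $\boldsymbol\mu\ge0$ with $\sum_k\mu_k=1$. For the last claim, $\theta\to0$ because translation is continuous in $L^1$. ∎

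Theorem 3 also holds for block fading with any common block length. For the inner bound, code separately at each position of the block. For the outer bound, treat a block as one symbol. Each $\mathsf I(U_k;Y(t)|U_{k-1})$ is still nondecreasing in $t$, and their sum per channel use still obeys Lemma 6(a).

Ordinary superposition coding does not suffice here. If $K=2$ and one user decodes both messages, the sum rate is at most $\max_k\int_0^\infty F_k\,dt+c\,\theta$. The sum capacity is close to $\int_0^\infty\max_kF_k\,dt$. When the survival functions cross at a positive level, the difference grows linearly in $L$.

## IV. Second-Order Characterization of $K$-User Fading OI-BCs

In this section $G_k=L\xi_k$ and $L\to\infty$. Apart from a possible atom at $-\infty$, each $\xi_k$ has a bounded continuous density $f_k$. Put
$$\Phi_k(\tau)=\Pr(\xi_k>\tau),\qquad v=\max_k\mu_k\Phi_k,$$
so that $w(t)=v(t/L)$.

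### A. Preliminary

We call $\boldsymbol\mu$ *regular* if its entries are positive and distinct, and there are points $0=\tau_0<\dots<\tau_J<\tau_{J+1}=\infty$ and users $k_0,\dots,k_J$ such that:

- user $k_j$ attains the maximum $v$ on $[\tau_j,\tau_{j+1})$, and $v(\tau_j)>0$;
- user $k_0$ is the only maximizer at $0$;
- for $j\ge1$, the maximizers at $\tau_j$ are exactly the two distinct users $k_{j-1}$ and $k_j$.

For example, let the $\xi_k$ be Gaussian with arbitrary means, variances and blockage probabilities below one. Then almost every $\boldsymbol\mu$ is regular. Indeed, each ratio $\Phi_i/\Phi_k$ is analytic and is either constant or tends to $0$ or $\infty$. So for almost every $\boldsymbol\mu$ there are finitely many ties on $[0,\infty)$. Ties at $0$ and triple ties occur only on a null set of weights.

We call $\tau_j$, $j\ge1$, a *switch*. Of its two users, the one with the larger weight is *heavy* and the other is *light*. The switch is *direct* if $k_{j-1}$ is heavy, and *reversed* otherwise. Define
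$$a_0=\mu_{k_0}f_{k_0}(0),\qquad a_j=\mu_{k_{j-1}}f_{k_{j-1}}(\tau_j)-\mu_{k_j}f_{k_j}(\tau_j)\ge0.$$

Two constants are needed. The first depends only on the input constraint:
$$\gamma=\int_{\mathbb R}\big(I_{X^\star}(t)-t^+\big)\,dt.$$
It is finite by Lemma 6(a). By the EPI, it is at least $\int\frac12\log(1+e^{-2|t|})\,dt=\pi^2/24$, with equality under the power constraint.

For the second, a *periodic constellation* is a variable $V$ on $\delta\mathbb Z\cap[0,\Delta)$, where $\Delta/\delta$ is an integer. With $\bar h_V(t)=\mathsf h((V+\sigma Z)\bmod\Delta)$, let
$$D_V(t)=\log\Delta-\bar h_V(t),\qquad E_V(t)=\mathsf H(V)+\mathsf h(\sigma Z)-\bar h_V(t).$$
Both are nonnegative, and
$$D_V(t)-E_V(t)=t-t_V,\qquad t_V=h_0+\mathsf H(V)-\log\Delta.\tag{11}$$
Extra noise raises $\bar h_V$, and by data processing it does so by no more than it raises $\mathsf h(\sigma Z)$. Hence $D_V$ is nondecreasing and $E_V$ is nonincreasing. Note that $D_V(t)$ is the information carried by a uniform input through the noise $V+\sigma Z$ modulo $\Delta$. Lemma 4 therefore gives
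$$D_V(t)\le\Delta^2/\sigma^2,\qquad E_V(t)\le c\sqrt{\sigma/\delta}.\tag{12}$$
Define
$$\Lambda(V)=\int_{\mathbb R}\min\{D_V,E_V\}\,dt,\qquad\kappa=\inf_V\Lambda(V).\tag{13}$$
The value $\Lambda(V)$ is finite and is unchanged when $V$, $\delta$ and $\Delta$ are scaled together.

The next lemma limits how sharply a profile can rise or fall. It is proved in Appendix B.

**Lemma 7.** *We have $\kappa>0$. As $T\to\infty$, uniformly over the profiles $m$ of finitely valued real variables,*
$$\int_0^Tu\,[1+m(-u)-m(u)]\,du\ge\frac{\pi^2}{24}-o(1),\tag{14}$$
$$\int_0^Tu\,[1-m(-u)+m(u)]\,du\ge\kappa-o(1).\tag{15}$$

For regular $\boldsymbol\mu$, put
$$\Gamma(\boldsymbol\mu)=\gamma a_0-\frac{\pi^2}{24}\sum_{j\text{ direct}}a_j-\kappa\sum_{j\text{ reversed}}a_j.$$

### B. Bounds on Capacity Region

At a switch, the two products $\mu_k\Phi_k$ are equal, so the light user has the larger value of $\Phi_k$. It can therefore decode the heavy user's data near that level, even when it cannot decode the rest. The inner bound is built on this observation.

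**Theorem 4 (Inner Bound).** *For regular $\boldsymbol\mu$,*
$$C(\boldsymbol\mu)\ge L\int_0^\infty v\,d\tau+\frac{\Gamma(\boldsymbol\mu)-o(1)}{L}.$$

*Proof.* If $J=0$, send $X^\star$ to user $k_0$. Now let $J\ge1$, and fix a periodic constellation $V^\circ$ with spacing 1 and period $N^\circ$. Choose $b>0$ such that $8b<\tau_{j+1}-\tau_j$ for all $j$ and, at every switch,
$$\Phi_{\rm heavy}(\tau_j-3b)<\Phi_{\rm light}(\tau_j+3b).\tag{16}$$
Put $g=bL$. Below, $\varepsilon$ denotes quantities that are exponentially small in $L$, uniformly in $t$.

**Step 1: the input.** For $j=1,\dots,J$ in turn, we choose a level $t_j$, scales $\Delta_j>\delta_j$, and a variable $V_j$ on $\delta_j\mathbb Z\cap[0,\Delta_j)$. We require $\Delta_j/\delta_j$ and, for $j\ge2$, $\delta_{j-1}/\Delta_j$ to be integers. These ratios are exponentially large, so the following choices are possible.

- At a direct switch, let $t_j=L\tau_j$ and $\beta_j=e^{-t_j}$. Take $\Delta_j/\beta_j$ and $\beta_j/\delta_j$ in $[e^g,2e^g]$, and set $V_j=\delta_j\lfloor\beta_jZ'_j/\delta_j\rfloor\bmod\Delta_j$.
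- At a reversed switch, let $V_j$ be a copy of $(\Delta_j/N^\circ)V^\circ$. Choose $\Delta_j$ so that $t_j:=t_{V_j}$ is within $\varepsilon$ of $L\tau_j$. Put $M=\lceil e^g\rceil$ and $\delta_j=\Delta_j/(MN^\circ)$.

Let $U_j$ be uniform on $\delta_j\mathbb Z\cap[0,\Delta_j)$, and let $B_j=(U_j+V_j)\bmod\Delta_j$. For $1\le j<J$, let $P_j$ be uniform on $\Delta_{j+1}\mathbb Z\cap[0,\delta_j)$. Let $P_J$ be uniform on $[0,\delta_J)$, and let $P_0$ be the lattice variable of Lemma 6(b) with $\Delta=\Delta_1$. Take all $U_j,V_j,P_j$ independent and send
$$X=P_0+B_1+P_1+\dots+B_J+P_J.$$
Each $B_j$ is uniform. By Lemma 3,
$$X^{(j)}:=X\bmod\Delta_j=B_j+R_j,$$
where $R_j$ is uniform on $[0,\delta_j)$ and independent of $(U_j,V_j)$. In particular, $X$ is the admissible input of Lemma 6(b).

At a direct switch, let $W_j=\delta_j\lfloor\beta_jZ'_j/\delta_j\rfloor+R_j$. Its density is that of $\beta_jZ_j'$ averaged over cells. Hence
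$$\mathsf h(W_j)\ge h_0-t_j,\qquad|W_j-\beta_jZ_j'|\le\delta_j,\qquad W_j\bmod\Delta_j=V_j+R_j.\tag{17}$$

**Step 2: decoding.** Give $P_j$ to user $k_j$. At switch $j$, give $U_j$ to the heavy user and $V_j$ to the light user. Each user first decodes $U_j$ at every switch where it is light. It then decodes its own variables in any order, and their rates are set to the successive mutual informations.

We must check that the light user can decode $U_j$. Let $\iota=\mathsf I(U_j;B_j)=\log(\Delta_j/\delta_j)-\mathsf H(V_j)$, which is at least $g-O(1)$. The heavy user never conditions on $V_j$, so at level $t$ it obtains at most $\mathsf I(U_j;B_j+\sigma Z)$ from $U_j$. This is at most $\iota$, and it is at most $\varepsilon$ for $t\le t_j-2g$. The rate of $U_j$ is thus at most
$$\iota\,F_{\rm heavy}(t_j-2g)+\varepsilon.$$
For $t\ge t_j+2g$, Lemma 4(b) gives $\mathsf H(B_j|Y(t))\le\varepsilon$. The light user therefore obtains at least $(\iota-\varepsilon)F_{\rm light}(t_j+2g)$. By (16), this suffices for large $L$.

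Let $\mathcal O_j$ consist of $P_j$ and the variables owned by $k_j$ at switches $j$ and $j+1$. Let $\mathcal S_j$ consist of those of $U_j,U_{j+1}$ that it does not own. Put $i_j(t)=\mathsf I(\mathcal O_j;Y(t)|\mathcal S_j)$. Lemma 1 and independence give
$$C(\boldsymbol\mu)\ge\sum_{j=0}^J\mu_{k_j}\mathbb E[i_j(G_{k_j})].\tag{18}$$

Set $t_0=0$, $\varphi_0=I_X$, $\varphi_{J+1}=0$, and
$$\varphi_j(t)=\begin{cases}\frac12\log\big(1+e^{2(t-t_j)}\big),&j\text{ direct},\\ D_{V_j}(t),&j\text{ reversed}.\end{cases}$$
The next two steps prove that
$$i_j(t)\ge\varphi_j(t)-\varphi_{j+1}(t)-\varepsilon.\tag{19}$$

**Step 3: levels $t\le(t_j+t_{j+1})/2$, and all levels if $j=J$.** Since $\varphi_{j+1}\ge0$, it is enough to show $i_j\ge\varphi_j-\varepsilon$. For $j<J$, discard the variables of switch $j+1$ from $\mathcal O_j$ and $\mathcal S_j$, which can only lower $i_j$. Then add $X^{(j+1)}$ to $\mathcal O_j$. This raises $i_j$ by at most $\Delta_{j+1}^2/\sigma^2\le\varepsilon$, by Lemma 4(a). There are three cases for the resulting information.

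- If $j=0$, it equals $I_X(t)$.
- If $j$ is reversed, it is $\mathsf I(U_j,R_j;Y(t))$. Reducing $Y(t)$ modulo $\Delta_j$ shows that this is at least $D_{V_j}(t)$.
- If $j$ is direct, it is $\mathsf I(V_j,R_j;Y(t)|U_j)\ge\mathsf h((W_j+\sigma Z)\bmod\Delta_j)-\mathsf h(\sigma Z)$. For $\sigma\le\beta_je^{g/2}$, Lemma 4(b) removes the reduction at cost $\varepsilon$, and the EPI with (17) gives $\varphi_j(t)-\varepsilon$. For larger $\sigma$, we have $\varphi_j(t)\le\varepsilon$.

**Step 4: levels $t\ge(t_j+t_{j+1})/2$, with $j<J$.** Here $\varphi_j(t)\le t-t_j+\varepsilon$, by Lemma 6(a), (11) and (12).

Let $Q=X^{(j+1)}+\sigma Z$ and $T=B_j+P_j$, with $T=P_0$ if $j=0$. Then $Y(t)=T+Q$, modulo $\Delta_j$ if $j\ge1$, and $T\in\Delta_{j+1}\mathbb Z$. The two bounds of Lemma 4(c), applied conditionally, give
$$i_j(t)\ge\mathsf I(\mathcal O_j;T|\mathcal S_j)+\big[\mathsf h(Q\bmod\Delta_{j+1}|\mathcal S_j)-\mathsf h(Q|\mathcal O_j,\mathcal S_j)\big].\tag{20}$$

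The first term equals $\mathsf H(P_0)$ if $j=0$. It equals $\mathsf H(V_j)+\log(\delta_j/\Delta_{j+1})$ if $j$ is direct, and $\log(\Delta_j/\Delta_{j+1})-\mathsf H(V_j)$ if $j$ is reversed. In each case it is at least
$$h_0-t_j-\log\Delta_{j+1}-\varepsilon.\tag{21}$$
This follows from Lemma 6(b), from (17) with Lemma 4(b), and from (11), respectively.

We claim that the bracket in (20) is at least
$$\log\Delta_{j+1}-\mathsf h(\sigma Z)-\varphi_{j+1}(t)-\varepsilon.\tag{22}$$
To check this, drop the index $j+1$.

If that switch is direct, the user owns $U$, and the first entropy is $\log\Delta$. Since $B+R=(U+W)\bmod\Delta$, the second entropy is at most $\mathsf h(W+\sigma Z)+\mathsf H(\lfloor(U+W)/\Delta\rfloor)$. The last term is at most $\varepsilon$ by Lemma 4(b), as $U+R$ is uniform on $[0,\Delta)$. Also $\operatorname{Var}(W)\le(\beta+\delta)^2$, so $\mathsf h(W+\sigma Z)\le\mathsf h(\sigma Z)+\varphi(t)+\varepsilon$. This gives (22).

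If that switch is reversed, the user knows $U$ and owns $V$. The bracket is then
$$\mathsf h((V+R+\sigma Z)\bmod\Delta)-\mathsf h(R+\sigma Z).$$
For $\sigma\ge\delta\sqrt M$, the first entropy is at least $\bar h_V(t)$ and the second is at most $\mathsf h(\sigma Z)+1/M$. For $\sigma<\delta\sqrt M$, we use $V\in M\delta\mathbb Z$. Lemma 4(b),(c) then shows that the bracket is at least $\mathsf H(V)-\varepsilon\ge\bar h_V(t)-\mathsf h(\sigma Z)-\varepsilon$. Both cases give (22).

Since $\mathsf h(\sigma Z)=h_0-t$, the sum of (21) and (22) is $t-t_j-\varphi_{j+1}(t)-\varepsilon$. This proves (19).

**Step 5: averaging over the fading.** Write $\varphi_j(t)=(t-t_j)^++e_j(t-t_j)$ and substitute (19) into (18). The terms $(t-t_j)^+$ contribute $L\int_0^\infty v\,d\tau$, up to $\varepsilon$.

For $j\ge1$, the function $e_j\ge0$ does not depend on $L$. Its integral is $\pi^2/24$ at a direct switch and $\Lambda(V^\circ)$ at a reversed one. By dominated convergence,
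$$L\,\mathbb E[e_j(G_k-t_j)]\to f_k(\tau_j)\int e_j\,du.$$
The function $e_j$ enters with a plus sign for user $k_j$ and a minus sign for user $k_{j-1}$. It therefore contributes $-(a_j\int e_j\,du+o(1))/L$.

Finally, $e_0\ge-\varepsilon$, and $e_0(t)\to I_{X^\star}(t)-t^+$ by Lemma 6. By Fatou's lemma, $e_0$ contributes at least $(\gamma a_0-o(1))/L$. Letting $\Lambda(V^\circ)$ approach $\kappa$ completes the proof. ∎

The outer bound follows by examining (10) near level zero and near each switch.

**Theorem 5 (Outer Bound).** *For regular $\boldsymbol\mu$,*
$$C(\boldsymbol\mu)\le L\int_0^\infty v\,d\tau+\frac{\Gamma(\boldsymbol\mu)+o(1)}{L}.$$

*Proof.* For each $L$, take a chain within $L^{-2}$ of the supremum in (10), and let $\rho_k=m_{k-1}-m_k\ge0$. Fix $\tau_*\in(0,\tau_1)$ with $v(\tau_*)>0$, and put $s=L\tau_*$. Below $s$, we bound the integrand by $w\,m_0$ and integrate by parts. This gives
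$$C(\boldsymbol\mu)-L\int_0^\infty v\,d\tau\le\Omega-\int_s^\infty\ell\,dt+L^{-2},\tag{23}$$
where
$$\Omega=v(\tau_*)\big(I_X(s)-s\big)+\frac1L\int_{-\infty}^s\big(I_X(t)-t^+\big)\,|v'(t/L)|\,dt,$$
$$\ell=w\,(1-m_0)+\sum_k(w-\tilde w_k)\rho_k\ge0.$$

**The term $\Omega$.** By Lemma 6(a), the integrand in $\Omega$ is bounded above by a fixed integrable function. Along any subsequence on which $I_X(s)-s\le-L^{-1/2}$, we therefore have $L\Omega\to-\infty$. Along the remaining values of $L$, we have $I_X(s)-s\to0$. Lemma 6(c) then gives $I_X(t)\to I_{X^\star}(t)$. Since $|v'(t/L)|\to a_0$, the reverse Fatou lemma yields
$$\limsup L\,\Omega\le\gamma a_0.\tag{24}$$

**The switches.** Fix a switch $j$, with heavy user $p$ and light user $q$, so that $p<q$. Consider $t=L\tau_j+u$ with $|u|\le T$.

The weights are distinct, so $\mu_k\Phi_i(\tau_j)<v(\tau_j)$ whenever $i<k$. Hence, for large $L$, we have $\tilde w_p=w_p$ and $\tilde w_q=w_q$ on this window. On the same window, $w$ and all $w-\tilde w_k$ with $k\ne p,q$ are bounded away from zero, while
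$$|w_p(t)-w_q(t)|=\frac{a_j|u|+o(1)}{L}.$$
Let $k^*=k_{j-1}$ for $u<0$ and $k^*=k_j$ for $u>0$. The numbers $1-m_0,\rho_1,\dots,\rho_K$ sum to one. Therefore
$$\ell(t)\ge|w_p(t)-w_q(t)|\,\big(1-\rho_{k^*}(t)\big).$$

Put $m(u)=m_p(L\tau_j+u)$. Then $1-\rho_p\ge m$ and $1-\rho_q\ge1-m$. Up to $o(1)$, the integral of $L\ell$ over the window is thus at least $a_j$ times the integral in (14) at a direct switch. At a reversed switch, it is at least $a_j$ times the integral in (15).

The function $m$ is an average of the profiles of $e^{L\tau_j}X$ given $U_p$. Both integrals are affine in $m$, so Lemma 7 applies. The windows are disjoint for large $L$. Substituting into (23), using (24), and letting first $L$ and then $T$ tend to infinity completes the proof. ∎

Theorems 4 and 5 give the following.

**Theorem 6 (Asymptotic Weighted Sum Capacity).** *Let $G_k=L\xi_k$, where $\mathbb E[\xi_k^+]<\infty$ and $\xi_k$ has a bounded continuous density apart from a possible atom at $-\infty$. For each of the four constraints and every regular $\boldsymbol\mu$,*
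$$C(\boldsymbol\mu)=L\int_0^\infty\max_k\mu_k\Phi_k(\tau)\,d\tau+\frac1L\Big(\gamma a_0-\frac{\pi^2}{24}\sum_{j\text{ direct}}a_j-\kappa\sum_{j\text{ reversed}}a_j\Big)+o\Big(\frac1L\Big).$$

For log-normal fading, $\theta$ is of order $1/L$. Whenever $\Gamma(\boldsymbol\mu)\ne0$, as is the case if $J=0$, the distance between $\mathcal C$ and $\mathcal R$ is at least a constant times $\theta$. Only the logarithmic factor in the order of Theorem 3 can therefore be improved.

Under the power constraint, the outer bound of [7] is $\int w(t)(1+e^{-2t})^{-1}dt$. Its expansion contains the term $\gamma a_0$ but neither sum. The two sums thus give its exact excess over capacity at order $1/L$.

## V. Concluding Remarks

We have determined the capacity region of the $K$-user fading OI-BC, with no ordering of the users, to within a gap that vanishes as the fading spreads. For regular weights, we have also found the next term. At that order, the input constraint enters only through $\mathsf h(X^\star)$ and $\gamma$, and the cost of serving several users does not otherwise depend on it.

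Several questions remain open. We do not know whether the infimum in (13) is attained by an equally spaced, equiprobable constellation. Theorem 6 excludes equal weights, so the sum capacity is known only to the accuracy of Theorem 3. We also do not know whether the logarithmic factor in Theorem 3 is necessary. The exact region for a fixed non-degraded fading law is not settled here.

## Appendix A: Proof of Lemma 6

Under an intensity constraint, $X^\star$ has density $p(x)=p_0e^{-\lambda x}$ on $[0,\mathsf A]$, where $\lambda\ge0$ and possibly $\mathsf A=\infty$. Every admissible $X$ satisfies $\lambda\mathbb E[X]\le\lambda\mathbb E[X^\star]\le1$. Since $h_0=-\log p_0+\lambda\mathbb E[X^\star]$, we have $e^{-h_0}\le p_0\le e^{1-h_0}<1$. Normalization gives $\lambda\le p_0$.

Every admissible $X$ has $\mathbb E[X]\le1/p_0<5$. For $\lambda=0$ this holds because $\mathsf A=1/p_0$. For $\lambda>0$ it holds because the hazard rate of $X^\star$ is at least $p_0$. The exponential maximum-entropy bound also gives $\mathsf A\ge\mathbb E[X^\star]\ge e^{h_0-1}>1$. Under the power constraint, $\mathsf P=1$.

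**(a)** Under the power constraint, $I_X(t)\le\frac12\log(1+e^{2t})$, which suffices. Consider an intensity constraint. For $t\le0$, put $a=e^{-t/2}$. Lemma 4 gives
$$I_X(t)\le\mathsf H(\lfloor X/a\rfloor)+a^2e^{2t}/2\le ce^{t/4}.$$

For $t\ge0$, we use a duality bound as in [2]. Let $y^\circ$ be the point of $[0,\mathsf A]$ nearest to $y$. Let $q_\sigma$ be the density proportional to $p(y^\circ)e^{-|y-y^\circ|/\sqrt\sigma}$. Its normalizing constant is at most $1+2\sqrt\sigma$. Both $|Y(t)^\circ-X|$ and $|Y(t)-Y(t)^\circ|$ are at most $\sigma|Z|$. Hence $-\mathbb E[\log q_\sigma(Y(t))]\le h_0+4\sqrt\sigma$, that is,
$$I_X(t)-t+\mathsf D(P_{Y(t)}\|q_\sigma)\le4e^{-t/2},\tag{25}$$
where $\mathsf D$ is relative entropy. This proves (a). Under the power constraint, (25) holds with $q_\sigma=\mathcal N(0,1+\sigma^2)$.

**(b)** Take $X_0=\Delta\lfloor(1-\Delta)X^\star/\Delta\rfloor$. Then $|X-(1-\Delta)X^\star|<\Delta$, and $X\ge0$ whenever $X^\star\ge0$. Admissibility follows from $\mathsf A\ge\mathbb E[X^\star]>1$, or from $\mathsf P=1$. The density of $X$ is that of $(1-\Delta)X^\star$ averaged over cells, which gives the entropy bound.

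**(c)** If the inputs converge in law, the densities $r$ of $Y(t)$ converge pointwise. They are uniformly bounded and have bounded first absolute moments. The inequality $-r\log r\le r\sqrt{|y|}+e^{-\sqrt{|y|}}$ and the bound on $r$ make the tails of the entropy integrals uniformly small. Hence the entropies converge.

If $I_X(s)-s\to0$, then (25) and Pinsker's inequality show that the law of $Y(s)$ approaches $q_{e^{-s}}$ in total variation. The latter tends to the law of $X^\star$, and $Y(s)-X\to0$ in probability. Hence $X\to X^\star$ in law. ∎

## Appendix B: Proof of Lemma 7

**Proof of (14).** If $X$ is constant, then $m=0$. Otherwise $0<m<1$, and by (3) the function $\log(m/(1-m))$ has derivative at most 2. This is the single-crossing property of [14]. In both cases $m(u)-m(-u)\le\tanh u$. The claim follows from $\int_0^\infty u(1-\tanh u)\,du=\pi^2/24$.

**Proof of (15).** Let $\chi(u)=1-m(-u)+m(u)\ge0$ and $\Xi=\int_0^Tu\chi(u)\,du$. It suffices to treat $T=3^{2n}$. One of the values $r\in\{3^n,\dots,3^{2n-1}\}$ satisfies
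$$\int_r^{3r}\chi(u)\,du\le\frac{\Xi}{nr}.\tag{26}$$

We cut a periodic constellation out of $X$. Let $\delta=e^{-2r}$ and $\Delta=\delta\lceil e^{4r}\rceil$. Take an independent dither $\Theta$, uniform on $[0,\Delta)$, and write
$$X+\Theta=\Delta S+V+R,\qquad S\in\mathbb Z,\quad V\in\delta\mathbb Z\cap[0,\Delta),\quad R\in[0,\delta).$$
As in dithered quantization [15], $V+R$ is uniform on $[0,\Delta)$ and independent of $X$. Let $\bar h$, $\bar D$ and $\bar E$ be the averages of $\bar h_V$, $D_V$ and $E_V$ over the conditional laws of $V$ given $(S,\Theta)$. By (13),
$$\kappa\le\int_{-\infty}^0\bar D\,dt+\int_0^\infty\bar E\,dt.\tag{27}$$
We need three estimates, in which $\eta$ denotes terms bounded by $ce^{-r/2}$.

First, $\Delta S-\Theta=X-(V+R)$. Adding the noise $e^{3r}Z$ and using Lemma 4(a) gives
$$\mathsf H(S|\Theta)+\log\Delta=\mathsf h(X-V-R)\le\mathsf h(Y(-3r))+\eta.\tag{28}$$

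Second, Lemma 4(b) gives $\mathsf H(S,V|Y(3r),\Theta)\le\eta$. Hence
$$\mathsf H(S,V|\Theta)\le I_X(3r)+\eta.\tag{29}$$

Third, let $|t|\le r$, $X'=\Delta S+V$ and $\zeta=\delta/\sigma\le e^{-r}$. Split the noise so that $Y(t)+\Theta$ is the sum of $X'+\sigma\sqrt{1-\zeta}\,Z$ and $R+\sigma\sqrt\zeta\,Z'$. The information in these two observations is at most the sum of their separate informations. Lemmas 4(a) and 5 then give
$$I_X(t)\le\mathsf I(X';X'+\sigma Z|\Theta)+2\zeta.$$
Moreover,
$$\mathsf h(X'+\sigma Z|\Theta)\le\mathsf H(S|\Theta)+\bar h(t)+\mathsf H\big(\lfloor(V+\sigma Z)/\Delta\rfloor\big).$$
Since $V$ is uniform, the last integer has mean absolute value at most $(\sigma+\delta)/\Delta$. Its entropy is thus at most $\eta$, and
$$\bar h(t)\ge\mathsf h(Y(t))-\mathsf H(S|\Theta)-\eta.\tag{30}$$

Combining (28)–(30) with $\mathsf h(Y(t))=I_X(t)+h_0-t$, we obtain, for $|t|\le r$,
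$$\bar D(t)\le\int_{-3r}^t(1-m)\,du+\eta,\qquad\bar E(t)\le\int_t^{3r}m\,du+\eta.$$
The range $|t|\le r$ therefore contributes at most $\Xi+r\eta$ to (27). By monotonicity and (26), the range $r\le|t|\le3r$ contributes at most
$$2r\big(\bar D(-r)+\bar E(r)\big)\le2\Xi/n+r\eta.$$
By (12), the range $|t|\ge3r$ contributes at most $\eta$. Thus $\kappa\le(1+2/n)\,\Xi+cre^{-r/2}$, which proves (15).

**Positivity of $\kappa$.** Let $V$ be a periodic constellation, and take $X=V+\Delta S$ with $S$ independent and uniform on $[n]$. As $n\to\infty$, we have $\mathsf h(Y(t))-\log n\to\bar h_V(t)$. By (3), $D_V(t)-3t^2$ is then a limit of concave functions, so it is concave. With $u=1/12$,
$$2D_V(t_V)\ge D_V(t_V+u)+D_V(t_V-u)-6u^2\ge u-6u^2=\frac1{24}.$$
The function $\min\{D_V,E_V\}$ is 1-Lipschitz and equals $D_V(t_V)$ at $t_V$. Hence $\Lambda(V)\ge48^{-2}$ for every $V$. ∎

## References

[1] S. Yang, L. Li, and J. Wang, "On the capacity region of optical intensity broadcast channels," arXiv:2303.00188, 2023.

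[2] A. Lapidoth, S. M. Moser, and M. A. Wigger, "On the capacity of free-space optical intensity channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 10, 2009.

[3] A. Chaaban, Z. Rezki, and M.-S. Alouini, "On the capacity of the intensity-modulation direct-detection optical broadcast channel," *IEEE Trans. Wireless Commun.*, vol. 15, no. 5, 2016.

[4] M. A. Esmail, H. Fathallah, and M.-S. Alouini, "On the performance of optical wireless links over random foggy channels," *IEEE Access*, vol. 5, 2017.

[5] D. Tuninetti and S. Shamai, "On two-user fading Gaussian broadcast channels with perfect channel state information at the receivers," in *Proc. IEEE ISIT*, 2003.

[6] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[7] D. Tse and R. Yates, "Fading broadcast channels with state information at the receivers," arXiv:0904.3165; *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

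[8] R. Yates and J. Lei, "Gaussian fading broadcast channels with CSI only at the receivers: An improved constant gap," in *Proc. IEEE ISIT*, 2011.

[9] R. Yates and D. Tse, "K user fading broadcast channels with CSI at the receivers," in *Proc. Information Theory and Applications Workshop*, 2011.

[10] A. Hindy and A. Nosratinia, "Ergodic fading MIMO dirty paper and broadcast channels: Capacity bounds and lattice strategies," arXiv:1706.06693, 2017.

[11] T. M. Cover, "An achievable rate region for the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 21, no. 4, 1975.

[12] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[14] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

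[15] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, 1992.
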